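# Alternative Theorems and Dimension-Free Linearization of Regular Nonsmooth Constraints with Bounded Fluctuation

Claude

*Autonomous unpublished manuscript*

We study finitely many Lipschitz constraints on a Banach space whose subgradients are linearly independent however they are selected. All but at most two of the constraints are assumed to have bounded fluctuation. This is a uniform kind of directional differentiability, which holds for Lipschitz convex functions, for their differences and, in finite dimension, for Lipschitz semialgebraic functions. We prove that such a system becomes linear after a bi-Lipschitz change of variables. The result is local, and it is global if the hypotheses hold uniformly on the whole space. The constants depend neither on the space nor on its dimension. Within a family of systems that satisfies the hypotheses uniformly, the change of variables is a Lipschitz function of the data in the uniform norm. We deduce an alternative theorem for sublinear equalities. For programs whose set constraint is closed and convex with nonempty interior, we obtain a normal form at the points without Fritz John multipliers and, for convex data under a Mangasarian-Fromovitz condition, the Lipschitz stability of the feasible set as a parametrized manifold.

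Keywords: Alternative theorems, nonsmooth equality constraints, bi-Lipschitz linearization, stability, multiobjective programming

2020 Mathematics Subject Classification: 49J52, 90C29, 90C31, 90C46

## 1. Introduction

An alternative theorem says that a system without multipliers has a solution. For smooth constraints with independent gradients much more is true. The system is linear in suitable coordinates, and these coordinates follow the perturbations of the data. The stability theory of feasible sets rests on this fact; see Guddat, Jongen and Rückmann [12].

Jiménez and Novo [13, Remark 3.8] consider strict sublinear inequalities together with linear equalities. They observe that, if every system obtained by selecting one subgradient of each function is solvable, then all these systems have a common solution. For $r$ nonlinear equalities, the natural hypothesis is that every selection of subgradients be linearly independent. The analogue of a common solution would be one $r$-dimensional subspace on which every selection is invertible, and Clarke's inverse function theorem [6] would then provide coordinates. Such a subspace need not exist. See Bartl and Fabian [2] for convex sets of matrices, and Example 3.2 below for selections.

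Without the subspace, Pourciau [19] proved openness, Arutyunov, Izmailov and Zhukovskiy [1] obtained continuous selections of solutions, and Kondo [16] obtained approximations by smooth fibrations. Lipschitz coordinates and stability were established by Jongen, Rückmann and Shikhman [14], and by Dorsch and the same authors [9], under stronger rank conditions which supply the subspace. There are also topological results for special finite dimensional systems. Among them are Perelman's fibration theorem [18] and the theorems on common tangent hyperplanes of Cappell et al. [3] and of Castillo, Doolittle and Samper [4].

Our purpose is to recover the whole smooth picture, including its uniformity, without assuming the subspace. We construct bi-Lipschitz coordinates in any Banach space, with constants that do not involve the dimension. They depend in a Lipschitz way on a parameter in an arbitrary metric space. In particular, the parameter may be the system itself, with the uniform distance. This is a natural distance for nonsmooth data, since a small perturbation that moves a kink is not small in the Lipschitz norm.

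Besides uniform independence, we require that the difference quotients of the constraints make a bounded number of jumps of each given size. Two constraints are exempt from this requirement, which allows us to treat any finite number of Lipschitz objectives and inequalities through their maximum. We do not cover three or more equalities that are merely Lipschitz, nor infinitely many equalities, and our constants are too large for numerical use.

The proof combines familiar devices: the fragmentation of a deformation into locally supported moves (Edwards and Kirby [11]), stopping times (David and Semmes [8]), the counting of exceptional scales (Cheeger and Naber [5]) and McShane's extension formula [17]. The main difficulty is that the parameter space need not have fine covers of bounded multiplicity, so constructions made for nearby parameters cannot simply be patched. We therefore make every step a Lipschitz function of the data.

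Section 2 contains the definitions. In Section 3 we prove the linearization theorem (Theorem 3.8) and the alternative theorem for sublinear equalities (Theorem 3.9). In Section 4 these results are applied to multiobjective programs with inequality, equality and set constraints.

## 2. Notations

Throughout, $X$ is a real Banach space and $B(x,\rho)$ is the open ball, with $B(x,\infty)=X$. Euclidean norms and the corresponding operator norms are denoted by $|\cdot|$, the uniform norm by $\|\cdot\|_\infty$, and the Lipschitz constant by $\operatorname{Lip}$. An injective map is $K$-bi-Lipschitz if it and its inverse are $K$-Lipschitz. Parameters range over a metric space $(\Omega,d)$, in which infinite distances are allowed. A map is said to be Lipschitz in a parameter when it is so for the uniform norm.

The difference quotients of a map $\varphi$ defined on a ball $D$ are
$$\Delta\varphi(x,v,t)=[\varphi(x+tv)-\varphi(x)]/t,\qquad t>0,\quad x,\ x+tv\in D.$$
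Their limit as $t\to0^+$ is the directional derivative $D\varphi(x,v)$.

For a real Lipschitz function, $\partial\varphi(x_0)$ is the Clarke subdifferential [7]. It is convex and weak\* compact, it is the usual subdifferential when $\varphi$ is convex, and
$$\operatorname{Min}\{\langle\xi,v\rangle:\ \xi\in\partial\varphi(x_0)\}=\liminf_{x\to x_0,\ t\to0^+}\Delta\varphi(x,v,t).\tag{1}$$
Moreover, $\partial(\alpha\varphi)=\alpha\,\partial\varphi$ for every real $\alpha$. The subdifferential of a finite maximum is contained in the convex hull of those of the active functions.

**Definition 2.1.** Let $h:D\to\mathbb R^r$ be Lipschitz. An $\varepsilon$-jump of $h$ at $(x,v)$ is a pair $t>t'>0$ such that
$$|\Delta h(x,v,t)-\Delta h(x,v,t')|>\varepsilon.$$
Jumps are successive if $t_1>t_1'\ge t_2>t_2'\ge\cdots$. The map $h$ has *bounded fluctuation*, with bound $N(\cdot)$, if for all $\varepsilon>0$, $x\in D$ and $\|v\|=1$ it has at most $N(\varepsilon)<\infty$ successive $\varepsilon$-jumps at $(x,v)$.

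By the Cauchy criterion, such a map is directionally differentiable.

**Lemma 2.2.** *The following Lipschitz maps have bounded fluctuation.*

(a) *Convex $L$-Lipschitz functions, with $N(\varepsilon)=2L/\varepsilon$.*

(b) *Linear combinations and finite tuples of maps of bounded fluctuation.*

(c) *Maps with uniformly continuous derivative on a bounded ball.*

(d) *Semialgebraic maps on a ball of $\mathbb R^n$.*

(e) *Compositions $G\circ h$, where $h:D\to\mathbb R^l$ and $G:\mathbb R^l\to\mathbb R^r$ have bounded fluctuation.*

**Proof.** (a) The quotient is monotone in $t$ and lies in $[-L,L]$.

(b) An $\varepsilon$-jump of a sum or of a pair is an $\varepsilon/2$-jump of one of its two terms.

(c) By uniform continuity there is $t_0>0$, independent of $x$ and $v$, such that no $\varepsilon$-jump has $t\le t_0$. If $L$ is the Lipschitz constant, two quotients differ by at most $2L(t-t')/t$. Hence every jump has $t'\le(1-\varepsilon/2L)t$, and only boundedly many successive jumps have $t>t_0$.

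(d) By cell decomposition [10], the domain of each component of $t\mapsto\Delta h(x,v,t)$ splits into boundedly many intervals of monotonicity, uniformly in $(x,v)$. So the total variation of the quotient is uniformly bounded.

(e) We may suppose that both maps are 1-Lipschitz. We have $\Delta(G\circ h)(x,v,t)=\Delta G(h(x),\Delta h(x,v,t),t)$. Fix a finite $\varepsilon/6$-net of the unit ball of $\mathbb R^l$. An $\varepsilon$-jump of $G\circ h$ which is not an $\varepsilon/6$-jump of $h$ is an $\varepsilon/2$-jump of $G$ at $(h(x),w)$ for some $w$ in the net. Both kinds of jumps are bounded in number. □

We consider maps $k=(b,h)$ with values in $\mathbb R^s\times\mathbb R^r$, where **$s\in\{0,1,2\}$ and $r\ge1$**. Bounded fluctuation will be required only of $h$.

**Definition 2.3.** Let $\sigma>0$. A family $k=(b,h):D\times\Omega\to\mathbb R^s\times\mathbb R^r$ is *$\sigma$-regular* if for every unit vector $(\mu,\nu)$ there is a unit vector $v\in X$ such that
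$$\sum_{i=1}^s\mu_i\,\Delta b_i+\langle\nu,\Delta h\rangle\ge\sigma\tag{2}$$
for all difference quotients in the direction $v$. Each of the $s+1$ quotients may be taken at its own point, step and parameter. A single map is regarded as a family with one element.

## 3. Alternative Theorems

We first check that regularity is the primal form of the absence of multipliers.

**Lemma 3.1.** *Let $k=(b,h)$ be Lipschitz near $x_0\in X$. Exactly one of the following propositions holds:*

(a) $0\in\sum_{i=1}^s\mu_i\partial b_i(x_0)+\partial\langle\nu,h\rangle(x_0)$ *for some $(\mu,\nu)\ne0$.*

(b) *$k$ is $\sigma$-regular on some ball centered at $x_0$, for some $\sigma>0$.*

**Proof.** By (1), the minimum of $\langle\cdot,v\rangle$ on the set in (a) is the sum of the lower limits of the terms in (2). Hence (b) excludes (a).

Suppose that (a) fails, and let $(\mu,\nu)$ be a unit vector. By weak\* separation this minimum is positive for some unit vector $v$. So (2) holds, with some positive constant, on a small ball. With half the constant, it remains true for all multipliers near $(\mu,\nu)$. The compactness of the unit sphere of $\mathbb R^{s+r}$ gives (b). □

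Since $\partial\langle\nu,h\rangle\subset\sum\nu_i\partial h_i$, proposition (b) holds whenever every selection of subgradients of the components at $x_0$ is linearly independent. The next example shows that this does not produce a common subspace. Its sign pattern comes from the theory of sign solvability [15].

**Example 3.2.** Let $(s_{ij})$ be the matrix with rows $(1,1,-1,-1)$, $(1,-1,1,-1)$ and $(1,-1,-1,1)$. On $\mathbb R^4$ put
$$h_i(x)=\sum_{j=1}^4(3s_{ij}x_j+2|x_j|),\qquad\text{so that}\qquad\partial h_i(0)=\{a:\ 1\le s_{ij}a_j\le5\ \ \forall j\}.$$
Every sign vector of $\mathbb R^3$ is, up to sign, a column of $(s_{ij})$. Hence every selection is linearly independent.

Let $w$ have three coordinates equal to $1$ and the remaining one equal to $\tau\in[-3,1]$. Each $\partial h_i(0)$ contains a vector orthogonal to $w$, whose coordinates have absolute values $1,1,1,2-\tau$ in a suitable order. The vectors $w$ form a connected set, and the four with $\tau=-3$ add up to zero. Thus every linear functional vanishes at some $w$. Consequently, on every three-dimensional subspace some selection is singular.

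From here to Proposition 3.7 we work in Euclidean $\mathbb R^n$. We fix $\sigma\in(0,1]$, nonempty compact convex sets $B_1,\dots,B_s$ of vectors, and a nonempty compact convex set $\mathcal A$ of $r\times n$ matrices. All their elements have norm at most $1$. Let $\mathcal M$ be the set of matrices formed by rows $\beta_i\in B_i$ followed by a block $A\in\mathcal A$. We assume that
$$|M^T\lambda|\ge\sigma|\lambda|\qquad\forall M\in\mathcal M,\ \forall\lambda\in\mathbb R^{s+r}.\tag{3}$$
A *system* on a ball is a Lipschitz map $k=(b,h)$ whose derivative belongs to $\mathcal M$ almost everywhere.

Let $L\ge1$. An *$L$-chart* of a Lipschitz map $k$ on a ball $B$ is an $L$-Lipschitz map $U$ from $B$ into a subspace of $\mathbb R^n$ of dimension $n-s-r$ such that
$$|x-y|\le L\big(|k(x)-k(y)|+|U(x)-U(y)|\big)\qquad\forall x,y\in B.$$
If $\operatorname{Lip}(k'-k)\le1/(2L)$ on $B$, then $U$ is a $2L$-chart of $k'$.

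**Lemma 3.3.** *There exist $\gamma_*>0$ and $L_*\ge1$, depending only on $n$ and $\sigma$, and an $L_*$-Lipschitz map $A\mapsto\Pi(A)$ from $\mathcal A$ to the orthogonal projections of rank $n-s-r$, with the following property. Let $(b,h)$ be Lipschitz on a ball, with $\nabla b_i\in B_i$ almost everywhere and $\operatorname{Lip}(h-A)\le\gamma_*$. Then $\Pi(A)$ is an $L_*$-chart of $(b,h)$.*

**Proof.** We treat $s=2$. If $s=1$ only the first vector below is needed, and if $s=0$ neither is.

Let $A\in\mathcal A$. By (3), each of the closed convex sets $\operatorname{co}(B_1\cup\pm B_2)+\operatorname{Im}A^T$ is at distance at least $\sigma/\sqrt2$ from the origin. Normalizing its nearest point, we get a unit vector $v_\pm\in\operatorname{Ker}A$ with $\langle\beta,v_\pm\rangle\ge\sigma/\sqrt2$ on $B_1\cup\pm B_2$.

The orthogonal projection onto $\operatorname{Ker}A$ is Lipschitz in $A\in\mathcal A$. Choose the above vectors on a sufficiently fine finite net of $\mathcal A$, project them onto the nearby kernels, and average them with a Lipschitz partition of unity. This gives Lipschitz functions $v_\pm(A)\in\operatorname{Ker}A$ with
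$$|v_\pm(A)|\le1,\qquad\langle\beta,v_\pm(A)\rangle\ge\sigma/2\quad\forall\beta\in B_1\cup\pm B_2.$$
Their Lipschitz constants depend only on $n$ and $\sigma$.

For $\beta_i\in B_i$, the $2\times2$ matrix $(\langle\beta_i,v_\pm(A)\rangle)$ has determinant at most $-\sigma^2/2$. In particular, the two vectors are uniformly independent. Let $\Pi(A)$ be the projection onto the orthogonal complement of $\operatorname{Im}A^T+\operatorname{lin}\{v_+(A),v_-(A)\}$. It is Lipschitz in $A$.

Let $M\in\mathcal M$ have block $A$, and write $w=w_1+w_2+\Pi(A)w$ according to this decomposition. Then $|w_1|\le|Aw|/\sigma$, and the $2\times2$ matrix controls $w_2$. Hence
$$|w|\le C\big(|Mw|+|\Pi(A)w|\big),\qquad C=C(n,\sigma).$$
For $w=x-y$, the mean value theorem gives $b_i(x)-b_i(y)=\langle\beta_i,w\rangle$ with $\beta_i\in B_i$. Also $|h(x)-h(y)-Aw|\le\gamma_*|w|$. It suffices to take $\gamma_*=1/(2C)$. □

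A chart allows us to realize a small perturbation by a change of variables.

**Lemma 3.4.** *Let $U$ be an $L$-chart of $k$ on a bounded ball $B$. Let $e$ have compact support in $B$ and $\operatorname{Lip}e\le1/(2L)$. Then the equations*
$$k\circ\Phi=k+e,\qquad U\circ\Phi=U$$
*define a homeomorphism $\Phi$ of $B$, equal to the identity outside the support of $e$. It is bi-Lipschitz, with a constant depending only on $L$ and $\operatorname{Lip}k$, and $\|\Phi-\mathrm{id}\|_\infty\le L\|e\|_\infty$. For two sets of data on $B$,*
$$\|\Phi-\Phi'\|_\infty\le L\big(2\|k-k'\|_\infty+\|e-e'\|_\infty+2\|U-U'\|_\infty\big).\tag{4}$$

**Proof.** The maps $G=(k,U)$ and $G_1=(k+e,U)$ extend to bi-Lipschitz embeddings of $\operatorname{cl}B$ into the same $n$-dimensional space. They agree on the boundary, so they have the same Brouwer degrees. An injective continuous map has degree $\pm1$ at the image of each interior point. Hence $G(B)=G_1(B)$, and $\Phi=G^{-1}\circ G_1$ is the required bi-Lipschitz homeomorphism.

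The two estimates follow from the chart inequality, applied to the pairs $\Phi(x),x$ and $\Phi(x),\Phi'(x)$. □

We now realize a large perturbation, assuming charts only on balls whose radii may tend to zero. No cover of the parameter space is used.

**Lemma 3.5.** *Let $K\ge1$ and let $D$ be a ball of $\mathbb R^n$. For $\omega\in\Omega$, let $k_\omega,e_\omega:D\to\mathbb R^{s+r}$ and $\delta_\omega:\mathbb R^n\to[0,\infty)$. Suppose the following:*

(a) *$\delta$ is 1-Lipschitz in $x$ and in $\omega$, and $B(x,\delta_\omega(x))\subset D$.*

(b) *$k$ and $e$ are $K$-Lipschitz in $x$ and in $\omega$, and $|e_\omega|\le K\delta_\omega$.*

(c) *For every ball $B(y,\rho)$ and every $t\in[0,1]$, the maps $k_\omega+te_\omega$ with $\delta_\omega(y)\ge K\rho$ have $K$-charts on $B(y,\rho)$ which are $K$-Lipschitz in $\omega$.*

*Then there exist $K'=K'(n,K)$ and $K'$-bi-Lipschitz homeomorphisms $\Phi_\omega$ of $\mathbb R^n$, preserving $D$ and $K'$-Lipschitz in $\omega$, such that*
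$$k_\omega\circ\Phi_\omega=k_\omega+e_\omega\ \text{ on }D,\qquad|\Phi_\omega(x)-x|\le K'\delta_\omega(x).$$

**Proof.** We first split $e$. For $l\in\mathbb Z$ put $\rho_l=2^{-l}$ and $a_l=\rho_l/(2n)$. For $j=(l,y)$ with $y\in a_l\mathbb Z^n$, let $D_j=B(y,\rho_l)$ and
$$e_{j,\omega}(x)=\Big(1-\Big|\log_2\frac{\delta_\omega(x)}{8K\rho_l}\Big|\Big)^{+}\ \prod_{i=1}^n\Big(1-\frac{|x_i-y_i|}{a_l}\Big)^{+}\ e_\omega(x),$$
with value $0$ where $\delta_\omega=0$. Then $\sum_je_{j,\omega}=e_\omega$, and $e_{j,\omega}$ has compact support in $D_j$.

The scalar weight in this formula is $C(n)/\rho_l$-Lipschitz in both variables. Where it is nonzero, $4K\rho_l<\delta_\omega<16K\rho_l$, and so $|e_\omega|\le16K^2\rho_l$. Hence all the $e_{j,\omega}$ are $K_1$-Lipschitz in $x$ and in $\omega$, with $K_1=K_1(n,K)$.

Call $j$ *active* for $\omega$ if $e_{j,\omega}\not\equiv0$. In that case
$$2K\rho_l<\delta_\omega<18K\rho_l\quad\text{on }D_j.\tag{5}$$
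Thus $D_j\subset D$, and (c) applies to $D_j$.

Color $j$ by $l$ modulo $4$ and by $y/a_l$ modulo $4n$. There are $I=4(4n)^n$ colors. By (5), two balls which are active for the same $\omega$ and intersect have levels differing by at most $3$. It follows that active balls of one color are disjoint. The sum $e^i_\omega$ of the terms of color $i$ is therefore $2K_1$-Lipschitz in $x$ and in $\omega$.

Choose an integer $T\ge8IKK_1$. We pass from $k_\omega$ to $k_\omega+e_\omega$ through the maps
$$k_\omega+\frac aTe_\omega+\frac1T\big(e^1_\omega+\dots+e^i_\omega\big),\qquad0\le a<T,\quad0\le i\le I.$$
The last term has Lipschitz constant at most $1/(4K)$. So the charts in (c), for $t=a/T$, are $2K$-charts of these maps.

To add the next color, apply Lemma 3.4 to $e_{j,\omega}/T$ on each active ball of that color, and take the identity elsewhere. This gives a bijection $\Theta_\omega$ of $\mathbb R^n$. It is uniformly bi-Lipschitz, because a segment leaving one of the balls crosses its boundary, where $\Theta_\omega$ is the identity. By (5), it moves each $x$ by at most $\delta_\omega(x)$.

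Let us check that $\Theta_\omega(x)$ is Lipschitz in $\omega$. If $x$ lies in a ball of the given color which is active for both $\omega$ and $\omega'$, we use (4). Otherwise, any such ball $D_j\ni x$ which is active for $\omega$ has $e_{j,\omega'}=0$. Then
$$|\Theta_\omega(x)-x|\le2K\|e_{j,\omega}-e_{j,\omega'}\|_\infty\le2KK_1\,d(\omega,\omega').$$
If there is no such ball, $\Theta_\omega(x)=x$. The same holds with $\omega$ and $\omega'$ interchanged.

The composition of the $IT$ maps $\Theta_\omega$ has all the required properties. □

We shall use repeatedly that inverses and finite compositions of uniformly bi-Lipschitz homeomorphisms preserve Lipschitz dependence on a parameter.

Put $k_{x,\rho}(z)=[k(x+\rho z)-k(x)]/\rho$, and let $\|\cdot\|_*$ be the uniform norm on the closed unit ball. Given $\varepsilon>0$, a *change* of $h$ at $x$ is a pair of scales $t>t'>0$ with $\|h_{x,t}-h_{x,t'}\|_*>\varepsilon$. Successive changes are defined like successive jumps.

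For an integer $N\ge0$, let $\mathcal S_N$ be the set of systems $(b,h)$ on $B(0,2)$ such that, at every $|x|<1$, the map $h$ has fewer than $N$ successive changes at scales at most $1$. We give $\mathcal S_N$ the uniform distance.

**Proposition 3.6.** *There exists $\varepsilon=\varepsilon(n,\sigma)>0$ with the following property. For every $N$ there are $\theta_N\in(0,1]$ and $L_N\ge1$, depending only on $n,\sigma,N$, such that each $k\in\mathcal S_N$ has an $L_N$-chart $U_N[k]$ on $B(0,\theta_N)$, and*
$$\|U_N[k]-U_N[k']\|_\infty\le L_N\|k-k'\|_\infty.$$

**Proof.** Fix a smooth probability density $\phi$ supported in the unit ball, and let $c=1+\int|\nabla\phi|$. Put $h^\rho(x)=\int h(x+\rho z)\phi(z)\,dz$. The part $h$ of a system is 1-Lipschitz, and we have
$$h^\rho(x)-h(x)=\rho\int h_{x,\rho}\,\phi,\qquad\nabla h^\rho(x)=-\int h_{x,\rho}\otimes\nabla\phi\in\mathcal A,\tag{6}$$
$$\|h_{x,\rho}-h'_{x',\rho'}\|_*\le\frac2\rho\big(|x-x'|+|\rho-\rho'|+\|h-h'\|_\infty\big).\tag{7}$$
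A constant $C_0$, depending only on $n$, will appear in (12). We fix $\gamma\in(0,1/2]$ with $2(1+\sqrt n)C_0\gamma\le\gamma_*$, and we define $\varepsilon$ by $\gamma=11c\sqrt{n\varepsilon}$. These choices do not depend on $N$.

The set $\mathcal S_0$ is empty, so we take $\theta_0=L_0=1$. Suppose that the statement holds for $N$. Fix $\kappa\in(0,\gamma]$ with $5c\kappa\le1/(2L_N)$, and let $k=(b,h)\in\mathcal S_{N+1}$. The parameter space in what follows is $\mathcal S_{N+1}$, and unspecified constants depend only on $n,\sigma,N$.

*Step 1. The scale of the first change.* For $|x|<1$ let
$$\delta_0(x)=\frac14\sup_{0<\rho\le1}\rho\,\big(\|h_{x,\rho}-h_{x,1}\|_*-\varepsilon\big)^+,\qquad\delta(x)=\operatorname{Min}\{\delta_0(x),\,(\tfrac12-|x|)^+\},$$
and extend $\delta$ by zero. By (7), $\delta$ is 1-Lipschitz in $x$ and in $k$. Since $\delta_0\le1/2$, we have $\delta_0\le2\delta$ on $B(0,1/4)$.

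Let $0<R\le\delta(y)/2$ and $x\in B(y,R)$. Then $\delta_0(x)>R$, so $h$ has a change $(1,\rho)$ at $x$ with $\rho>2R$. Hence it has fewer than $N$ successive changes at $x$ at scales at most $R$. Replacing $h$ by $(1-t)h+tA$ creates no changes. Therefore
$$\big(b,(1-t)h+tA\big)_{y,R}\in\mathcal S_N\qquad\forall A\in\mathcal A,\ \forall t\in[0,1].\tag{8}$$

*Step 2. Up to an error of order $\delta$, the map $h$ is nearly linear.* Let $A_0=\nabla h^1(0)\in\mathcal A$. Take distinct $x,x'\in B(0,\varepsilon)$, and put $w=x'-x$ and $\rho=|w|/\sqrt\varepsilon\le1$. By (7) and the definition of $\delta_0$,
$$\|h_{x,\rho}-h_{0,1}\|_*\le3\varepsilon+4\delta_0(x)/\rho,$$
and the same holds at $x'$. The first formula in (6) gives
$$\big|h(x')-h(x)-\big(h^\rho(x')-h^\rho(x)\big)\big|\le6\sqrt\varepsilon\,|w|+4\delta_0(x)+4\delta_0(x').$$
The second formula and (7) give, on the segment $[x,x']$,
$$|\nabla h^\rho-A_0|\le2c\sqrt\varepsilon+3c\varepsilon+4c\delta_0(x)/\rho.$$
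Put $u=h-A_0$. Since $4c\sqrt\varepsilon\le1$, we obtain
$$|u(x')-u(x)|\le11c\sqrt\varepsilon\,|x'-x|+10\delta(x)+10\delta(x').\tag{9}$$

Define $\ell:B(0,2)\to\mathbb R^r$ by
$$\ell_i(x)=(A_0x)_i+\inf_{|x'|<\varepsilon}\big\{u_i(x')+10\delta(x')+11c\sqrt\varepsilon\,|x-x'|\big\}.$$
Then $A_0$ and $\ell$ are Lipschitz in $k$. By (9),
$$\operatorname{Lip}(\ell-A_0)\le\gamma,\qquad|\ell-h|\le10\sqrt n\,\delta\ \text{ on }B(0,\varepsilon).\tag{10}$$

*Step 3. Smoothing at the scale $\kappa\delta$.* Let $\hat h(x)=h^{\kappa\delta(x)}(x)$. This map is 2-Lipschitz in $x$ and in $k$, and $|\hat h-h|\le\kappa\delta$.

Let $0<\rho\le\kappa^2\delta(y)$ and put $A_y=\nabla h^{\kappa\delta(y)}(y)\in\mathcal A$. For $x,x'\in B(y,\rho)$, formulas (6) and (7) give $|\nabla h^{\kappa\delta(x)}(x')-A_y|\le4c\kappa$. Also
$$|h^{\kappa\delta(x)}(x')-h^{\kappa\delta(x')}(x')|\le\kappa|x-x'|.$$
Hence
$$\operatorname{Lip}(\hat h-A_y)\le5c\kappa\quad\text{on }B(y,\rho).\tag{11}$$
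By (6) and (7) again, $\rho A_y$ is Lipschitz in $k$, uniformly in $y$ and $\rho$, on the set of systems with $\rho\le\kappa^2\delta(y)$.

We apply Lemma 3.5 to $k$ and $e=(0,\hat h-h)$. Only hypothesis (c) needs checking. Let $R=\rho/\theta_N\le\kappa^2\delta(y)$ and $k^t=(b,(1-t)h+tA_y)$. By (8), the map
$$x\mapsto R\,U_N[k^t_{y,R}]\big((x-y)/R\big)$$
is an $L_N$-chart of $k^t$ on $B(y,\rho)$. By (11) and the choice of $\kappa$, it is a $2L_N$-chart of $k+te$. It is uniformly Lipschitz in $k$, because $R\,k^t_{y,R}$ is. We obtain $\Phi_1$ with $k\circ\Phi_1=(b,\hat h)$.

*Step 4. Replacing $\hat h$ by $\ell$.* Put $\eta=\varepsilon\exp(-1/\gamma)$. Let $\chi:[0,\infty)\to[0,1]$ equal $1$ on $[0,\eta]$ and $0$ on $[\varepsilon,\infty)$, and be affine in $\log t$ in between. Then $|\chi'(t)|\le\gamma/t$. Define
$$\psi(x)=\chi\big(|x|+\delta(x)\big),\qquad h_t=\hat h+t\psi\,(\ell-\hat h).$$
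The map $\psi(\ell-\hat h)$ is Lipschitz in $x$ and in $k$. By (10), it is bounded by $(10\sqrt n+1)\delta$.

Let $0<\rho\le\kappa^2\delta(y)$ and $A_{y,t}=(1-t\psi(y))A_y+t\psi(y)A_0\in\mathcal A$. We claim that
$$\operatorname{Lip}(h_t-A_{y,t})\le C_0(\gamma+\kappa)\quad\text{on }B(y,\rho),\tag{12}$$
where $C_0\ge1$ depends only on $n$.

If $\psi$ is replaced by the constant $\psi(y)$, this follows from (10) and (11). It remains to estimate $(\psi-\psi(y))(\ell-\hat h)$, which vanishes unless the ball meets $B(0,\varepsilon)$. On the ball we have $\delta\ge\delta(y)/2$. So $\operatorname{Lip}\psi\le4\gamma/\delta(y)$ and $|\psi-\psi(y)|\le4\gamma$ there. The map $\ell-\hat h$ is 4-Lipschitz, and by (10) it is bounded on the ball by $C(n)\delta(y)$. The product rule proves the claim.

By Lemma 3.3, $x\mapsto\Pi(A_{y,t})(x-y)$ is an $L_*$-chart of $(b,h_t)$ on $B(y,\rho)$. It is uniformly Lipschitz in $k$, because $\rho A_{y,t}$ is. Lemma 3.5 gives $\Phi_2$ with $(b,\hat h)\circ\Phi_2=(b,h_1)$.

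Put $\Phi=\Phi_1\circ\Phi_2$. For some constant $K\ge1$, this map is $K$-bi-Lipschitz and $K$-Lipschitz in $k$, and
$$k\circ\Phi=(b,h_1),\qquad|\Phi(x)-x|\le K\delta(x).$$

*Step 5. The chart.* The point $z=\Phi^{-1}(0)$ is Lipschitz in $k$ and satisfies $|z|\le K\delta(z)$. Put $\rho_*=\kappa^2\eta/(2K+2)$.

If $|z|+\delta(z)\le\eta/2$, then $\psi=1$ and $h_1=\ell$ on $B(z,\rho_*)$. Otherwise $\rho_*\le\kappa^2\delta(z)$, and (12) applies at $z$. In both cases there is $A'\in\mathcal A$ with
$$\operatorname{Lip}(h_1-A')\le2C_0\gamma\quad\text{on }B(z,\rho_*).$$

The matrix $A'$ depends on the case, so we replace it by one that is Lipschitz in $k$. Let $A_*$ be the point of $\mathcal A$ nearest, in the Frobenius norm, to
$$\int\nabla h_1(z+\rho_*\zeta)\,\phi(\zeta)\,d\zeta=-\frac1{\rho_*}\int h_1(z+\rho_*\zeta)\otimes\nabla\phi(\zeta)\,d\zeta.$$
The right-hand side shows that $A_*$ is Lipschitz in $k$. The left-hand side shows that $|A_*-A'|\le2\sqrt n\,C_0\gamma$. Thus $\operatorname{Lip}(h_1-A_*)\le\gamma_*$ on $B(z,\rho_*)$, and $\Pi(A_*)$ is an $L_*$-chart of $(b,h_1)$ there. Consequently,
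$$U_{N+1}[k](x)=\Pi(A_*)\big(\Phi^{-1}(x)-z\big),\qquad|x|<\theta_{N+1}:=\rho_*/K,$$
is a chart of $k$ with a uniform constant, and it is Lipschitz in $k$. □

The number $\varepsilon$ is now fixed as in Proposition 3.6.

**Proposition 3.7.** *Let $M_0\in\mathcal M$ and $0<R\le\infty$. Consider the systems $k=(b,h)$ on $B(0,2R)$ for which $h$ has fewer than $N$ successive changes at scales at most $R$, at every $|x|<R$. There exist $K,\theta>0$, depending only on $n,\sigma,N$, and $K$-bi-Lipschitz homeomorphisms $\Phi[k]$ of $\mathbb R^n$ fixing $0$, such that*
$$k(\Phi[k](x))=k(0)+M_0x\quad\text{for }|x|<\theta R,\qquad\|\Phi[k]-\Phi[k']\|_\infty\le K\|k-k'\|_\infty.$$

**Proof.** Given $\gamma'\in(0,1]$, take a logarithmic cutoff $\chi$ which equals $1$ on some interval $[0,\theta]$ and $0$ on $[1/2,\infty)$, with $|\chi'(t)|\le\gamma'/t$. Put
$$\psi(x)=\chi(|x|/R),\qquad e=\psi\,\big(k(0)+M_0-k\big),\qquad\delta(x)=\operatorname{Min}\{|x|,(R-|x|)^+\}.$$
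If $R=\infty$, then $\psi=1$. Hypotheses (a) and (b) of Lemma 3.5 hold, with $k$ as parameter.

Let $\rho\le\theta_N\delta(y)/2$ and $k^t=(1-t\psi(y))k+t\psi(y)M_0$. Then $k^t_{y,\rho/\theta_N}\in\mathcal S_N$. As in Step 3, $k^t$ has an $L_N$-chart on $B(y,\rho)$ which is uniformly Lipschitz in $k$.

On this ball, $k+te-k^t$ differs by a constant from $t(\psi-\psi(y))(k(0)+M_0-k)$. We have $\operatorname{Lip}\psi\le2\gamma'/|y|$ and $|\psi-\psi(y)|\le\gamma'$. The last factor is 4-Lipschitz and is bounded by $6|y|$. Hence $\operatorname{Lip}(k+te-k^t)\le16\gamma'$.

Taking $\gamma'=1/(32L_N)$, we obtain hypothesis (c), and Lemma 3.5 gives the conclusion. □

The Lipschitz dependence on $k$ now lets us treat all but boundedly many variables as parameters. This gives the main result.

**Theorem 3.8.** *Let $X$ be a Banach space, $\Omega$ a metric space and $0<R\le\infty$. Let $k=(b,h):B(0,R)\times\Omega\to\mathbb R^s\times\mathbb R^r$, with $s\le2$. Suppose the following:*

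(a) *$k$ is 1-Lipschitz in each variable.*

(b) *$k$ is $\sigma$-regular.*

(c) *The maps $h(\cdot,\omega)$ have bounded fluctuation, with a common bound $N(\cdot)$.*

*Then there are $K,\theta>0$, depending only on $r$, $\sigma$ and $N(\cdot)$, for which the following exist:*

- *a linear map $M:X\to\mathbb R^{s+r}$ with a linear right inverse $W$, both of norm at most $K$;*
- *an open set $Z\supset B(0,\theta R)$;*
- *$K$-bi-Lipschitz homeomorphisms $\Phi_\omega$ of $Z$ onto itself, fixing $0$.*

*They satisfy*

(i) $k(\Phi_\omega(x),\omega)=k(0,\omega)+Mx$ *for $\|x\|<\theta R$;*

(ii) $\|\Phi_\omega(x)-\Phi_{\omega'}(x)\|\le K\,d(\omega,\omega')$ *for $x\in Z$.*

*If $R=\infty$, then $Z=X$ and (i) holds everywhere.*

**Proof.** We may assume $\sigma\le1$. Take a $\sigma/4$-net $\{\lambda_j\}$ of the unit sphere of $\mathbb R^{s+r}$ with at most $(1+8/\sigma)^{r+2}$ points. Let $v_j$ be the corresponding vectors of Definition 2.3, and let $E$ be their linear span. Then $n=\dim E$ is bounded in terms of $r$ and $\sigma$.

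By John's theorem, $E$ has a Euclidean norm with $\|u\|\le|u|\le\sqrt n\,\|u\|$. By Auerbach's lemma and the Hahn-Banach theorem, $X=E\oplus Y$ with a projection onto $E$ of norm at most $n$.

For $y\in Y$ with $\|y\|<R/2$, put
$$k^{y,\omega}(u)=k(u+y,\omega),\qquad u\in E,\ |u|<R/2.$$
Let $B_i$ and $\mathcal A$ be the closed convex hulls of the derivatives of the corresponding parts of all the maps $k^{y,\omega}$, at their points of differentiability. Inequality (2) passes to derivatives and to these hulls. Hence $\langle\lambda_j,M'v_j\rangle\ge\sigma$ for every $M'\in\mathcal M$. Since $|M'v_j|\le\sqrt3$, every unit vector $\lambda$ satisfies $\langle\lambda,M'v_j\rangle\ge\sigma/2$ for some $j$. This gives (3), with $\sigma/(2\sqrt n)$ in place of $\sigma$.

Let $\varepsilon$ be the corresponding number from Proposition 3.6. Take an $\varepsilon/4$-net $z_1,\dots,z_J$ of the Euclidean unit ball of $E$, formed by nonzero vectors. If $(t,t')$ is a change, then for some $j$ the pair $(t\|z_j\|,t'\|z_j\|)$ is an $\varepsilon/2$-jump in the direction $z_j/\|z_j\|$. So there are at most $J\,N(\varepsilon/2)$ successive changes.

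Fix $M_0\in\mathcal M$ and let $W=M_0^T(M_0M_0^T)^{-1}$. Apply Proposition 3.7 to the systems $k^{y,\omega}$, with radius $R/4$. On the cylinder $Z=E+\{y\in Y:\|y\|<R/2\}$ define
$$\Phi_\omega(u+y)=\Phi[k^{y,\omega}]\Big(u-W\big(k(y,\omega)-k(0,\omega)\big)\Big)+y,$$
and put $M(u+y)=M_0u$.

This map is a uniformly bi-Lipschitz bijection of each coset $E+y$. Moreover,
$$\|k^{y,\omega}-k^{y',\omega'}\|_\infty\le\|y-y'\|+d(\omega,\omega').$$
By Proposition 3.7, these bijections and their inverses are Lipschitz in $(y,\omega)$. Hence $\Phi_\omega$ is bi-Lipschitz on $Z$ and satisfies (ii).

If $\|u+y\|<\theta R$ and $\theta$ is small enough, then
$$k(\Phi_\omega(u+y),\omega)=k(y,\omega)+M_0u-\big(k(y,\omega)-k(0,\omega)\big),$$
which is (i). All the constants depend only on $n$, $\sigma$ and $N(\cdot)$, and $n$ is bounded. □

For sublinear functions we obtain a global alternative theorem.

**Theorem 3.9.** *Let $h_1,\dots,h_r$ be 1-Lipschitz sublinear functions on a Banach space $X$. The following propositions are equivalent:*

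(a) $0\in\sum_{i=1}^r\nu_i\partial h_i(0),\ \nu\in\mathbb R^r\ \Rightarrow\ \nu=0$.

(b) *There exists $\sigma>0$ such that $\|\sum\nu_ia_i\|\ge\sigma|\nu|$ for all $\nu$ and all $a_i\in\partial h_i(0)$.*

(c) *For all sublinear functions $h_i'\le h_i$ there is a bi-Lipschitz homeomorphism $\Phi$ of $X$ such that $h'\circ\Phi$ is a continuous linear map onto $\mathbb R^r$.*

*The bi-Lipschitz constant in (c) can be chosen to depend only on $r$ and $\sigma$.*

**Proof.** (a) ⇒ (b). The function $\|\sum\nu_ia_i\|$ is lower semicontinuous on the product of the unit sphere and the weak\* compact sets $\partial h_i(0)$. So it attains its minimum, which is positive.

(b) ⇒ (c). Let $|\nu|=1$. Separating $\sum\nu_i\partial h_i(0)$ from the closed dual ball of radius $\sigma/2$, we find a unit vector $v\in X$ with $\sum\nu_i\langle a_i,v\rangle\ge\sigma/2$ for all selections. Every difference quotient of $h_i'$ in the direction $v$ belongs to
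$$[-h_i(-v),h_i(v)]=\{\langle a,v\rangle:\ a\in\partial h_i(0)\}.$$
Thus $h'$ is $\sigma/2$-regular on $X$. By Lemma 2.2, Theorem 3.8 applies to $h'/\sqrt r$, with $s=0$ and $R=\infty$.

(c) ⇒ (a). A linearly dependent selection $h_i'=a_i\in\partial h_i(0)$ is not onto. □

This theorem extends to sublinear equalities the passage from selections to the whole system in [13, Remark 3.8]. The common subspace, which Example 3.2 excludes, is replaced by a nonlinear change of variables.

**Remark 3.10.**

(1) In Theorem 3.8, $\Omega$ may be a set of maps with the uniform distance, provided that the Lipschitz bound in $x$ and hypotheses (b) and (c) hold for the whole set. Suppose that $R=\infty$. Then any two members $k,k'$ are related by a uniformly bi-Lipschitz homeomorphism $\Psi$ of $X$, with
$$k'\circ\Psi=k,\qquad\|\Psi-\mathrm{id}\|_\infty\le C\|k-k'\|_\infty.$$
Here $C$ depends only on $r,\sigma,N(\cdot)$. Indeed, put $\Psi_k(x)=\Phi_k(x-Wk(0))$ and take $\Psi=\Psi_{k'}\circ\Psi_k^{-1}$.

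(2) If the components of $h$ are differences of 1-Lipschitz convex functions, the constants depend only on $r$ and $\sigma$. This is not a consequence of a result in each finite dimension, since the same constants serve for all dimensions and all norms.

(3) The proof uses hypothesis (c) only for directions in the finite dimensional space $E$, and only for one value of $\varepsilon$. In the remaining variables $h$ need only be Lipschitz.

## 4. Optimality conditions

We consider the multiobjective program
$$(\mathrm P)\qquad\operatorname{Min}\{f(x):\ g(x)\le0,\ h(x)=0,\ x\in Q\}.$$
Here $f:X\to\mathbb R^p$, $g:X\to\mathbb R^m$ and $h:X\to\mathbb R^r$, and inequalities between vectors are understood componentwise. The set $Q$ is closed and convex, with nonempty interior. In finite dimension, the last condition is achieved by working in the affine hull of $Q$.

For a feasible point $x_0$, let $J_0=\{j:\ g_j(x_0)=0\}$ and let $N(Q,x_0)$ be the normal cone. Let $q$ be the gauge of $Q$ with respect to an interior point, minus $1$. It is convex and Lipschitz, with $Q=\{q\le0\}$ and $\operatorname{int}Q=\{q<0\}$. Moreover,
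$$\partial q(x_0)\subset N(Q,x_0)\setminus\{0\}\quad\text{if }q(x_0)=0.\tag{13}$$

**Theorem 4.1.** *Let $x_0$ be a feasible point of (P). Suppose that $f,g,h$ are Lipschitz near $x_0$, and that $h$ has bounded fluctuation near $x_0$. Then at least one of the following propositions holds:*

(a) *There exists $(\lambda,\mu,\nu)\ne0$, with $(\lambda,\mu)\ge0$, such that*
$$0\in\sum_{i=1}^p\lambda_i\partial f_i(x_0)+\sum_{j\in J_0}\mu_j\partial g_j(x_0)+\partial\langle\nu,h\rangle(x_0)+N(Q,x_0).$$

(b) *There exist linearly independent $a_0,\dots,a_r\in X^*$ and a bi-Lipschitz map $\Psi$ from a ball centered at $0$ onto an open neighborhood of $x_0=\Psi(0)$ such that, for $x=\Psi(z)$,*
$$h_i(x)=\langle a_i,z\rangle,\quad i=1,\dots,r,$$
$$f(x)\le f(x_0),\ g(x)\le0,\ x\in Q\quad\Leftrightarrow\quad\langle a_0,z\rangle\le0,$$
$$f(x)<f(x_0),\ g(x)<0,\ x\in\operatorname{int}Q\quad\Leftrightarrow\quad\langle a_0,z\rangle<0.$$

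**Proof.** Suppose that (a) fails. Let $b$ be the maximum of $q$, the functions $f_i-f_i(x_0)$ and the functions $g_j$. Then $b(x_0)=0$.

Let $0\in\alpha\,\partial b(x_0)+\partial\langle\nu,h\rangle(x_0)$. Changing the sign of $(\alpha,\nu)$, we may assume $\alpha\ge0$. By the rule for the maximum,
$$0\in\sum_i\lambda_i\partial f_i(x_0)+\sum_{j\in J_0}\mu_j\partial g_j(x_0)+\beta\,\partial q(x_0)+\partial\langle\nu,h\rangle(x_0).$$
Here the $\lambda_i,\mu_j,\beta$ are nonnegative with sum $\alpha$, and $\beta=0$ unless $q(x_0)=0$. Since (a) fails, $(\lambda,\mu,\nu)=0$. Then (13) gives $\beta=0$, and so $\alpha=0$.

By Lemma 3.1, $(b,h)$ is regular near $x_0$. After a translation and a normalization, Theorem 3.8 with $s=1$ turns $(b,h)$ into a surjective linear map. This is (b). □

Proposition (b) is impossible at a local weak Pareto minimum, so the theorem contains the Fritz John rule of Clarke [7] for these programs. It adds a description of the points where the rule fails. Near such a point, the feasible points that are at least as good form, in bi-Lipschitz coordinates, one half of a closed subspace of codimension $r$.

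Using $s=2$, one of the equalities may be merely Lipschitz, provided that its subdifferential appears as a separate term in (a).

We finish with stability. The qualification below is condition (a) of [13, Theorem 3.9], with the gradients of the linear equalities replaced by subdifferentials.

**Theorem 4.2.** *Let $x_0$ be a feasible point of (P). Suppose the following:*

(a) *The components of $g$ and $h$ are convex and Lipschitz on $B(x_0,R_0)$, where $R_0<\infty$.*

(b) $0\in\sum_{j\in J_0}\mu_j\partial g_j(x_0)+\sum_{i=1}^r\nu_i\partial h_i(x_0)+N(Q,x_0),\ \mu\ge0\ \Rightarrow\ (\mu,\nu)=0$.

*Let $\Omega_\eta$ be the set of pairs $\omega=(g',h')$ with convex components on $B(x_0,R_0)$, at uniform distance at most $\eta$ from $(g,h)$. Let $S(\omega)$ be the corresponding feasible set.*

*Then there exist $\eta,\rho,K>0$ and a set $C$, which is a closed subspace of codimension $r$ or a closed half of such a subspace, with the following property. For each $\omega\in\Omega_\eta$ there is a $K$-bi-Lipschitz map $\Psi_\omega$ from $B(0,\rho)$ onto an open set containing $B(x_0,\rho/K)$, and*

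(i) $\Psi_\omega(z)\in S(\omega)\ \Leftrightarrow\ z\in C$;

(ii) $\|\Psi_\omega-\Psi_{\omega'}\|_\infty\le K\|\omega-\omega'\|_\infty$.

**Proof.** Let $b_\omega$ be the maximum of $q$ and the $g_j'$, and put $k(\cdot,\omega)=(b_\omega,h')$. If the unperturbed maximum is negative at $x_0$, then all the $b_\omega$ are negative on a fixed neighborhood of $x_0$ for small $\eta$. In that case we omit this component. Let $k^0$ be the unperturbed map, so that $k^0(x_0)=0$.

For $\eta\le1$, all the components are convex and uniformly bounded on $B(x_0,R_0)$. Hence they are uniformly Lipschitz on $B(x_0,R_0/2)$. By Lemma 2.2, they have a common fluctuation bound there.

As in the preceding proof, (b) and (13) show that $0\notin\sum\lambda_i\partial k_i^0(x_0)$ for $\lambda\ne0$. By separation and compactness, there are $\sigma>0$ and a finite set $V$ of unit vectors with the following property. For every unit vector $\lambda$, some $v\in V$ satisfies
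$$\sum_i\lambda_i\alpha_i\ge2\sigma\qquad\forall\alpha_i\in[-Dk_i^0(x_0,-v),\,Dk_i^0(x_0,v)].\tag{14}$$

For a convex function $\varphi$ and $0<t\le t_0$ we have
$$-\Delta\varphi(x,-v,t_0)\le\Delta\varphi(x,v,t)\le\Delta\varphi(x,v,t_0).$$
Choose $t_0$ small, and then choose $R$ and $\eta$ small compared with $t_0$. For $v\in V$, all the difference quotients of $k_i(\cdot,\omega)$ on $B(x_0,R)$ are then as close as we wish to the intervals in (14). Thus the whole family is $\sigma$-regular on $B(x_0,R)$.

Apply Theorem 3.8, after a translation and a normalization. Take $\rho=\theta R/2$, and reduce $\eta$ so that $\|Wk(x_0,\omega)\|\le\rho/2$. The maps
$$\Psi_\omega(z)=x_0+\Phi_\omega\big(z-Wk(x_0,\omega)\big),\qquad\|z\|<\rho,$$
satisfy $k(\Psi_\omega(z),\omega)=Mz$, which gives (i). Property (ii) follows from Theorem 3.8(ii). The image of $\Psi_\omega$ contains $x_0+\Phi_\omega(B(0,\rho/2))$, and hence a fixed ball centered at $x_0$. □

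**Remark 4.3.** Let $\bar x\in S(\bar\omega)$ be near $x_0$. Then $\omega\mapsto\Psi_\omega(\Psi_{\bar\omega}^{-1}(\bar x))$ is a selection of feasible points through $\bar x$ which is Lipschitz for the uniform norm of the data. The distance between two such selections changes by at most the factor $K^2$. The sets $S(\omega)$ are in general not convex, because the equalities are not linear. The stability theorems of [12] and [14] concern finite dimensional problems, with perturbations of the defining functions that are small together with their derivatives. Theorem 4.2 is local, but it holds in every Banach space and requires only closeness of the values.

**Example 4.4.** Let $X=L^1([0,1],\mathbb R^4)$ and $H_i(x)=\int_0^1h_i(x(t))\,dt$, with the functions $h_i$ of Example 3.2. The subgradients of $H_i$ at $0$ take their values in $\partial h_i(0)$ almost everywhere, so every selection is linearly independent. By Theorem 3.9, one bi-Lipschitz homeomorphism of $X$ carries all the sets $\{x:\ H(x)=y\}$, $y\in\mathbb R^3$, onto parallel affine subspaces of codimension three. The same result holds on the step functions of any partition of $[0,1]$, with a constant independent of the partition.
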